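\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mbox{$\sup {\rm C}$}}
\newcommand{\supCC}{\mbox{$\sup {\rm cC}$}}

\begin{document}
\title{A Short Proof of the Product Formula for Supremal Conditionally Controllable Sublanguages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Coordination control divides a global specification among two subsystems and a coordinator that contains their shared events. For a prefix-closed, conditionally decomposable specification, Komenda, Masopust, and van Schuppen expressed the supremal conditionally controllable sublanguage as a product of three locally computed languages, under observer and output control consistency conditions. This paper gives a short proof of their theorem from the definitions. The projections of the product are never computed, and a single construction of a word verifies all three parts of conditional controllability. Under the same assumptions, the argument characterizes the coordinators for which the product is the supremal controllable sublanguage for every such specification.
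\end{abstract}

\section{Introduction}
  This paper concerns the distributed computation of supervisors for discrete-event systems (DES) that consist of two subsystems and a coordinator. In the theory of P.~J.~Ramadge and W.~M.~Wonham \cite{RW87}, the least restrictive safe behavior is the supremal controllable sublanguage of the specification. Its direct computation needs the composed plant, which the coordination scheme of \cite{KvS08} is designed to avoid.

  J.~Komenda, T.~Masopust, and J.~H.~van~Schuppen \cite{KMS10} characterized the behaviors achievable in this scheme by {\em conditional controllability}. Their main theorem \cite[Theorem~22]{KMS10} states that the supremal conditionally controllable sublanguage is the synchronous product $M$ of three supremal controllable sublanguages. It applies to prefix-closed, conditionally decomposable specifications when the shared events are coordinator events and the local projections to the coordinator are observers and output control consistent (OCC). The proof derives formulas for the projections of $M$ and then treats the coordinator and the subsystems by separate arguments.

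  The same authors later replaced OCC by a weaker property \cite{KMS12} and simplified the definitions \cite{KMS12,KMS13}. The shortest earlier proof we know is theirs as well \cite[Theorem~4, Lemma~9, Theorem~11]{KMS14}; see \cite{KMS15} for a variant with a relaxed definition. It allows nonconflicting languages that are not prefix-closed, but it assumes that the specification is included in the plant and that the coordinator language is included in the product of the projected subsystems. It again computes the projections of $M$, and it rests on five auxiliary facts: a projection that keeps the shared events distributes over a product, the observer property passes to a product, OCC passes to a product, controllability passes to a product, and controllability is transitive.

  The proof given here invokes none of these facts. Its starting point is that a word belongs to a projection of $M$ as soon as one preimage is found. Suppose that an uncontrollable event $a$ is locally possible after a word $w\in M$. Each subsystem $j$ that is not ready for $a$ gets ready by a private uncontrollable word $u_j$, and $wu_1u_2a$ is the required preimage. The construction is the same for the coordinator and for both subsystems. The complete proof consists of Lemma~\ref{lem:fixed}, Lemma~\ref{lem:word}, and the three short steps under Theorem~\ref{thm:main}.

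  The ingredients have predecessors. Lemma~\ref{lem:fixed} combines \cite[Lemma~2]{KMS13} with an observation in the introduction of \cite{KMS15}. Private continuations are interleaved in \cite[Lemma~22]{KMS12} to obtain control consistency of the projection to the coordinator. Lifting an uncontrollable event to an uncontrollable word of the plant is a device of hierarchical control \cite{ZW90,SB11}, also used in \cite[Theorem~27]{KMS10}, \cite[Proposition~2]{KMS13}, and \cite[Lemma~9]{KMS14}. What we add is that the hypotheses of the main theorem already provide this lifting for all three projections, and that it makes the computation of the projections unnecessary. As a by-product, the additional OCC hypothesis of the optimality result \cite[Theorem~27]{KMS10} can be deleted.

  Sections~\ref{sec:prelim} and~\ref{sec:concepts} fix the notation and the coordination setting. Section~\ref{sec:synthesis} restates conditional controllability and recalls its role in the synthesis. Section~\ref{sec:supremal} contains the proof of the main theorem, the optimality criterion, and an example. Section~\ref{sec:conclusion} concludes.

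\section{Supervisory control of modular\\ discrete-event systems}\label{sec:prelim}
  Let $E$ be a finite set of events, of which those in $E_u\subseteq E$ are {\em uncontrollable}. For $E_\alpha\subseteq E$, put $E_{\alpha,u}=E_\alpha\cap E_u$, and let $P_\alpha:E^*\to E_\alpha^*$ be the {\em natural projection}, which deletes the events outside $E_\alpha$. The {\em synchronous product} of $A\subseteq E_\alpha^*$ and $B\subseteq E_\beta^*$ is
  \[
    A\|B=\{s\in(E_\alpha\cup E_\beta)^* \mid P_\alpha(s)\in A,\ P_\beta(s)\in B\}\,.
  \]
  We write $\overline{A}$ for the set of prefixes of words of $A$. {\em All plants, specifications, and sublanguages below are prefix-closed.} Projections, inverse projections, products, and unions preserve this property.

  \begin{definition}
    For $A,B\subseteq E_\alpha^*$, we call $A$ {\em controllable} with respect to $B$ if $AE_{\alpha,u}\cap B\subseteq A$.
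  \end{definition}

  Controllability persists when $B$ is made smaller. Appending one event at a time shows that it is equivalent to
  \begin{equation}\label{eq:ext}
    s\in A,\quad v\in E_u^*,\quad sv\in B \quad\Longrightarrow\quad sv\in A\,.
  \end{equation}
  The union of all sublanguages of $A$ that are controllable with respect to $B$ is again controllable and is denoted by $\supC(A,B)$. The uncontrollable events are determined by the event set, so we omit them from the notation.

  A {\em generator} $G$ is a deterministic automaton with a partial transition function, and $L(G)$ is the set of words it can execute. A {\em supervisor} $S$ assigns to each word of $L(G)$ a set of enabled events that contains the uncontrollable ones. The {\em closed-loop language} $L(S/G)$ consists of the words of $L(G)$ in which every event is enabled by the prefix before it. A nonempty language $A\subseteq L(G)$ equals $L(S/G)$ for some $S$ if and only if it is controllable with respect to $L(G)$ \cite{RW87}. This fact is used only in Theorem~\ref{thm:exist}.

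\section{Concepts}\label{sec:concepts}
  From now on, $E=E_1\cup E_2\cup E_k$ and $L=L_1\|L_2\|L_k$, where $L_1\subseteq E_1^*$ and $L_2\subseteq E_2^*$ are the languages of the subsystems and $L_k\subseteq E_k^*$ is that of the coordinator. We assume that
  \begin{equation}\label{eq:shared}
    E_1\cap E_2\subseteq E_k\,.
  \end{equation}
  This inclusion is used in the proofs of \cite{KMS10}, although it is not repeated in the statement of the main theorem; see Remark~\ref{rem:shared}.

  For $i\in\{1,2,k\}$, put $E_{i+k}=E_i\cup E_k$. The value $i=k$ is included on purpose: the index $k+k$ means $k$, and $L_k\|L_k=L_k$. The restriction of $P_\alpha$ to $E_{i+k}^*$ is written $P_\alpha^{i+k}$. We read $L_1\|L_2$ as $P_1^{-1}(L_1)\cap P_2^{-1}(L_2)\subseteq E^*$, so that it does not constrain events that belong to the coordinator alone.

  \begin{definition}
    We call $K\subseteq E^*$ {\em conditionally decomposable} if
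    \[
      K=P_{1+k}(K)\|P_{2+k}(K)\|P_k(K)\,.
    \]
  \end{definition}

\section{Control synthesis and conditional\\ controllability}\label{sec:synthesis}
  The following problem and definition are those of \cite{KMS10}.

  \begin{prob}\label{prob}
    Let $L_i=L(G_i)$, for $i=1,2,k$, and let $K\subseteq L$ be nonempty and conditionally decomposable. Find supervisors $S_1$, $S_2$, $S_k$ whose closed-loop languages
    \[
      N_k=L(S_k/G_k)\,,\qquad N_j=L(S_j/[G_j\|(S_k/G_k)])\,,\quad j=1,2\,,
    \]
    satisfy $N_i\subseteq P_{i+k}(K)$, for $i=1,2,k$, and $N_1\|N_2\|N_k=K$.
  \end{prob}

  \begin{definition}\label{def:cc}
    A language $X\subseteq L$ is {\em conditionally controllable} if
    \begin{enumerate}
      \item[(i)] $P_k(X)$ is controllable with respect to $L_k$, and
      \item[(ii)] for $\{i,j\}=\{1,2\}$, $P_{i+k}(X)$ is controllable with respect to
      \[
        L_i\|P_k(X)\|P_k(L_j\|P_k(X))\,.
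      \]
    \end{enumerate}
  \end{definition}

\subsection{An auxiliary result}
  The three requirements have a common form in which the plants do not depend on $X$, cf.~\cite{KMS13,KMS15}.

  \begin{lem}\label{lem:fixed}
    A language $X\subseteq L$ is conditionally controllable if and only if $P_{i+k}(X)$ is controllable with respect to $L_i\|L_k$, for every $i\in\{1,2,k\}$.
  \end{lem}
  \begin{proof}
    The case $i=k$ is (i), so assume (i) and let $\{i,j\}=\{1,2\}$. Projecting the inclusion $P_{j+k}(X)\subseteq L_j\|P_k(X)$ gives $P_k(X)\subseteq P_k(L_j\|P_k(X))$. Hence
    \begin{equation}\label{eq:plant}
      L_i\|P_k(X)\|P_k(L_j\|P_k(X))=L_i\|P_k(X)\,.
    \end{equation}
    Let $s\in P_{i+k}(X)$ and $a\in E_{i+k,u}$. By (i) and $P_k(X)\subseteq L_k$, the word $P_k(sa)$ is in $P_k(X)$ if and only if it is in $L_k$. Thus $L_i\|P_k(X)$ and $L_i\|L_k$ contain the same words $sa$, and they impose the same controllability requirement.
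  \end{proof}

  Since projections commute with unions, the lemma shows that conditional controllability is closed under unions. Every $A\subseteq L$ therefore has a largest conditionally controllable sublanguage, denoted by $\supCC(A,L)$.

\subsection{Existence of supervisors}
  The next result, \cite[Theorem~11]{KMS10}, explains the definition and is not used afterwards. We include it for completeness, with the argument of \cite[Theorem~12]{KMS12}.

  \begin{theorem}\label{thm:exist}
    Problem~\ref{prob} has a solution if and only if $K$ is conditionally controllable.
  \end{theorem}
  \begin{proof}
    The equality $N_1\|N_2\|N_k=K$ forces $P_{i+k}(K)\subseteq N_i$. As $K$ is conditionally decomposable, the supervisors thus form a solution exactly when $N_i=P_{i+k}(K)$, for $i=1,2,k$. When $N_k=P_k(K)$, the plant of $S_j$ has the language $L_j\|P_k(K)$, which includes $P_{j+k}(K)$. By (\ref{eq:plant}) and the fact quoted from \cite{RW87}, such supervisors exist exactly when $K$ satisfies (i) and (ii).
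  \end{proof}

\section{Supremal conditionally controllable\\ sublanguages}\label{sec:supremal}
\subsection{Auxiliary definitions and a lemma}
  The hypotheses of the main theorem involve two notions of hierarchical control \cite{WW96,ZW90}.

  \begin{definition}
    Let $B\subseteq E_\alpha^*$ be prefix-closed and let $E_k\subseteq E_\alpha$. The natural projection $P:E_\alpha^*\to E_k^*$ is
    \begin{itemize}
      \item a {\em $B$-observer} if, whenever $s\in B$ and $P(s)t\in P(B)$, there is a word $v$ with $sv\in B$ and $P(v)=t$;
      \item {\em output control consistent} (OCC) for $B$ if, whenever $sua\in B$ with $u\in(E_\alpha\setminus E_k)^*$ and $a\in E_{k,u}$, the word $u$ is in $E_u^*$.
    \end{itemize}
  \end{definition}

  OCC is often stated for the longest such block $u$ before $a$, which is equivalent. Put $\tilde L_j=(P_j^{j+k})^{-1}(L_j)$. The hypothesis of \cite[Theorem~22]{KMS10} is that
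  \begin{equation}\label{eq:H}
    P_k^{j+k}\text{ is an $\tilde L_j$-observer and OCC for $\tilde L_j$, for $j=1,2$.}\tag{H}
  \end{equation}
  It enters only through the following lemma.

  \begin{lem}\label{lem:word}
    Assume (\ref{eq:shared}) and (\ref{eq:H}). Let $i\in\{1,2,k\}$, $w\in L$, and $a\in E_{i+k,u}$ satisfy
    \[
      P_{i+k}(w)a\in L_i\|L_k \quad\text{and}\quad P_k(wa)\in P_k(L_1\|L_2)\,.
    \]
    Then $wua\in L$, for some $u\in(E_u\setminus E_{i+k})^*$.
  \end{lem}
  \begin{proof}
    For $j=1,2$, we choose $u_j\in(E_{j,u}\setminus E_{i+k})^*$ with $P_j(wu_ja)\in L_j$. If $j=i$ or $a\notin E_j$, take $u_j=\eps$. Otherwise, $a\in E_j\cap E_{i+k}\subseteq E_k$ by (\ref{eq:shared}). The word $s=P_{j+k}(w)$ is in $\tilde L_j$, and
    \[
      P_k(s)a=P_k(wa)\in P_k(L_1\|L_2)\subseteq P_k(\tilde L_j)\,.
    \]
    The observer property and prefix-closedness give $su_ja\in\tilde L_j$, for a word $u_j$ over $E_j\setminus E_k=E_j\setminus E_{i+k}$. By OCC, $u_j\in E_u^*$, as required.

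    By (\ref{eq:shared}), the events of $u_j$ belong neither to the coordinator nor to the other subsystem. Hence $P_j(wu_1u_2a)=P_j(wu_ja)\in L_j$, for $j=1,2$, and $P_k(wu_1u_2a)=P_k(wa)\in L_k$. Take $u=u_1u_2$.
  \end{proof}

\subsection{Proof of the product formula}
  We now prove \cite[Theorem~22]{KMS10}. The last assertion, which is \cite[Theorem~24]{KMS10} when $K\subseteq L$, is obtained on the way.

  \begin{theorem}\label{thm:main}
    Let $L_1$, $L_2$, $L_k$, and $K\subseteq E^*$ be prefix-closed, let $K$ be conditionally decomposable, and assume (\ref{eq:shared}) and (\ref{eq:H}). Put
    \begin{align*}
      \supC_k     &= \supC(P_k(K)\|P_k(L_1\|L_2)\|L_k,\ L_k)\,,\\
      \supC_{j+k} &= \supC(P_{j+k}(K)\|L_j,\ L_j\|\supC_k)\,,\qquad j=1,2\,,
    \end{align*}
    and $M=\supC_k\|\supC_{1+k}\|\supC_{2+k}$. Then
    \[
      M=\supCC(K\cap L,L)\,.
    \]
    Moreover, $M$ is controllable with respect to $L$.
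  \end{theorem}
  \begin{proof}
    1) {\em $M$ is a controllable sublanguage of $K\cap L$.} Conditional decomposability gives
    \[
      M\subseteq P_k(K)\|L_k\|P_{1+k}(K)\|L_1\|P_{2+k}(K)\|L_2=K\cap L\,.
    \]
    Let $w\in M$, $v\in E_u^*$, and $wv\in L$. Then $P_k(wv)$ is in $L_k$, hence in $\supC_k$ by (\ref{eq:ext}). For $j=1,2$, the word $P_{j+k}(wv)$ is therefore in $L_j\|\supC_k$, hence in $\supC_{j+k}$ by (\ref{eq:ext}). Thus $wv\in M$.

    \smallskip\noindent
    2) {\em $M$ is conditionally controllable.} We check the condition of Lemma~\ref{lem:fixed}. Let $i\in\{1,2,k\}$, $w\in M$, $a\in E_{i+k,u}$, and $P_{i+k}(w)a\in L_i\|L_k$. Then $P_k(wa)$ is in $L_k$, hence in $\supC_k\subseteq P_k(L_1\|L_2)$ by (\ref{eq:ext}). The word $wua\in L$ given by Lemma~\ref{lem:word} is in $M$ by step~1, and so
    \[
      P_{i+k}(w)a=P_{i+k}(wua)\in P_{i+k}(M)\,.
    \]

    \noindent
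    3) {\em $M$ includes every conditionally controllable $X\subseteq K\cap L$.} Let $i\in\{1,2,k\}$, and write the definition of $\supC_{i+k}$ as $\supC(A_i,B_i)$. From $X\subseteq K\cap L$ we have $P_{i+k}(X)\subseteq A_i$. By Lemma~\ref{lem:fixed}, $P_{i+k}(X)$ is controllable with respect to $L_i\|L_k$, hence with respect to its sublanguage $B_i$. Thus $P_{i+k}(X)\subseteq\supC_{i+k}$ for all three $i$, which means that $X\subseteq M$.
  \end{proof}

  For $K\subseteq L$, the language $A_i$ is just $P_{i+k}(K)$, and we obtain \cite[Corollary~23]{KMS10}.

  Step~2 also determines when the coordination scheme is as permissive as monolithic control. In \cite[Theorem~27]{KMS10}, this is proven under two further assumptions: $L_k\subseteq P_k(L)$, and $P_{j+k}$ is OCC for $P_{j+k}^{-1}(L_j\|L_k)$, for $j=1,2$. The second is unnecessary, and the first can be weakened to an exact condition.

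  \begin{theorem}\label{thm:opt}
    Let $L_1$, $L_2$, $L_k$ be prefix-closed, and assume (\ref{eq:shared}) and (\ref{eq:H}). The equality $M=\supC(K\cap L,L)$ holds for every prefix-closed, conditionally decomposable $K$ if and only if $P_k(L)$ is controllable with respect to $L_k$. In particular, it holds if $L_k\subseteq P_k(L)$.
  \end{theorem}
  \begin{proof}
    Let $P_k(L)$ be controllable with respect to $L_k$, and put $X=\supC(K\cap L,L)$. Let $i\in\{1,2,k\}$, $w\in X$, $a\in E_{i+k,u}$, and $P_{i+k}(w)a\in L_i\|L_k$. Then $P_k(wa)$ is in $L_k$, hence in $P_k(L)\subseteq P_k(L_1\|L_2)$. The word $wua$ of Lemma~\ref{lem:word} is in $X$ by (\ref{eq:ext}), so $P_{i+k}(w)a\in P_{i+k}(X)$. By Lemma~\ref{lem:fixed}, $X$ is conditionally controllable. Steps~3 and~1 above give $X\subseteq M\subseteq X$.

    For the converse, note that $L\subseteq P_{1+k}(L)\|P_{2+k}(L)\|P_k(L)\subseteq L_1\|L_2\|L_k=L$, so we may take $K=L$. Then $M=L$, and $L$ is conditionally controllable by step~2. Condition~(i) for $L$ is the claim.
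  \end{proof}

  \begin{rem}
    Local control consistency \cite{SB11} weakens OCC by asking only that the word $u$ in $sua\in B$ can be replaced by some word over $E_{\alpha,u}\setminus E_k$. This suffices for the choice of $u_j$ in Lemma~\ref{lem:word}. Theorems~\ref{thm:main} and~\ref{thm:opt} therefore hold with this property in place of OCC; compare \cite[Theorems~21 and~23]{KMS12}.
  \end{rem}

  \begin{rem}\label{rem:shared}
    Theorem~\ref{thm:main} is false without (\ref{eq:shared}). Take $E_1=E_2=E_u=\{b\}$, $E_k=\emptyset$, $K=L_1=\{\eps,b\}$, and $L_2=L_k=\{\eps\}$. All other hypotheses hold and $M=\{\eps\}$, but $M$ violates (ii) because $b\in L_1$.

    If $K\subseteq L$, it is enough that no event of $D=(E_1\cap E_2)\setminus E_k$ occurs in $L$, which follows from the conditional independence assumed in \cite[Problem~6]{KMS10}. Indeed, replace the events of $D$ in the second subsystem by fresh copies of the same controllability status. Then (\ref{eq:shared}) holds and (\ref{eq:H}) is preserved. As $K$ contains no event of $D$, it remains a conditionally decomposable sublanguage of the plant. Both $M$ and the conditionally controllable sublanguages of $K$ are unchanged, the latter by Lemma~\ref{lem:fixed}, which does not use (\ref{eq:shared}).
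  \end{rem}

\subsection{An example}
  Let $E_j=\{a,b_j,c_j\}$, for $j=1,2$, let $E_k=\{a\}$ and $E_u=\{a,b_1,b_2\}$, and put
  \[
    L_j=\overline{\{b_jac_jb_j\}}\,,\qquad L_k=\{\eps,a\}\,,\qquad K=\overline{\{b_1ac_1\}}\,\|\,L_2\,.
  \]
  The specification forbids the second occurrence of $b_1$. The hypotheses of Theorem~\ref{thm:main} hold, with $\supC_k=L_k$, $\supC_{1+k}=\overline{\{b_1a\}}$, and $\supC_{2+k}=L_2$. Hence
  \[
    M=\overline{\{b_1b_2ac_2b_2,\ b_2b_1ac_2b_2\}}\,.
  \]
  For $i=k$ and $w=\eps$, neither subsystem is ready for $a$, and Lemma~\ref{lem:word} gives $u=b_1b_2$. For $i=1$ and $w=b_1$, only the second subsystem has to move, and $u=b_2$.

  Since $L_k=P_k(L)$, Theorem~\ref{thm:opt} shows that $M=\supC(K,L)$. The result \cite[Theorem~27]{KMS10} does not apply here, because the word $b_1b_2ac_1c_2b_1\in L$ violates OCC of $P_{1+k}$.

\section{Conclusion}\label{sec:conclusion}
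  Once conditional controllability is written with fixed plants, maximality of the product follows from the definition of its factors. Its conditional controllability follows from the word $wu_1u_2a$, whose construction is the only use of the observer and OCC assumptions. Under those assumptions, the same word gives an exact condition for optimality over all prefix-closed, conditionally decomposable specifications. As in \cite{KMS10}, marked behavior and partial observation have not been treated.

\end{document}
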